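\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{D_{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}

\title{The Sharp Constant in Sample Amplification\\ for Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ draws from an unknown distribution on $k$ symbols, by how many points can the dataset be enlarged while staying within total variation distance $1/3$ of a genuine sample? Axelrod, Garg, Sharan and Valiant showed that the answer has order $n/\sqrt k$. We prove that it is $(0.609\ldots+o(1))\,n/\sqrt k$ whenever $k$ and $n/\sqrt k$ tend to infinity. More generally, the constant at distance $\eps$ is $\sqrt2\,\Phi^{-1}(\frac{1+\eps}2)$ if $\eps\ge0.33$ or if $n\ge13k$. This is exactly half the constant for a $k$-dimensional Gaussian mean. The formula cannot be extended to all cases. For $n=o(k)$ we show that the limiting minimax error is the value of an extremal problem for Poisson distributions, and that this value exceeds the normal formula when the error is small. We also show that the minimax $\chi^2$ divergence for adding one sample is exactly $2(k-1)/(n(n+1))$, for all $n$ and $k$.
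\end{abstract}

\section{Copies, Collisions, and Sample Amplification}

How many points can be added to a dataset before an observer who knows the underlying distribution notices? Axelrod, Garg, Sharan and Valiant~\cite{AGSV} introduced this \emph{sample amplification} problem. For distributions on $k$ symbols they proved that $\Theta(n/\sqrt k)$ points can be added to $n$ samples, so that amplification begins long before the distribution can be learned. Their amplifier essentially copies some of its input and shuffles the result.

A bound that is tight up to constants does not say whether copying is the best strategy. An amplifier may also delete samples, guess symbols it has not seen, or move counts from one symbol to another. Nor does such a bound identify the hardest distributions or the best test. For a Gaussian mean these questions have exact answers~\cite{AGHSV}, and translation invariance makes all instances equally hard. The simplex has no such symmetry. Here we find the sharp constant for discrete distributions, together with an amplifier and a verifier that attain it.

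\subsection{Formal Problem Definition}

Let $\mathcal C_k$ be the class of distributions with at most $k$ atoms on a countable domain that contains $[k]$. Our results hold both when the domain is $[k]$ and when it is larger.

\begin{definition}
The \emph{minimax error} of adding $r$ samples to $n$ is
\[
\err_k(n,r)=\inf_f\ \sup_{p\in\mathcal C_k}\ \TV\big(f(x_1,\dots,x_n),\,p^{n+r}\big),
\]
where $x_1,\dots,x_n$ are independent draws from $p$, and $f$ ranges over randomized maps from $n$-tuples to $(n+r)$-tuples.
\end{definition}

In the language of~\cite{AGSV}, an $(n,n+r)$ amplification procedure is a map whose worst-case error is at most $1/3$. Since samples can be discarded, $\err_k(n,r)$ is nondecreasing in $r$. We study sequences of problems in which
\begin{equation}\label{eq:regime}
k\to\infty,\qquad r\to\infty,\qquad \frac{r\sqrt{2k}}{n}\to s\in(0,\infty).
\end{equation}
This places no restriction on $n/k$. ``With high probability'' means with probability $1-o(1)$, and $\Phi$ is the standard normal distribution function.

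\subsection{Summary of Results}

Our first result replaces both unspecified constants in \cite[Theorem~1]{AGSV} by one number.

\begin{theorem}\label{thm:constant}
Let $k\to\infty$ and $n/\sqrt k\to\infty$, and fix $\eps\in(0,1)$. Suppose that $\eps\ge0.33$ or that $n\ge13k$. Then the largest $r$ with $\err_k(n,r)\le\eps$ is
\[
\Big(\sqrt2\,\Phi^{-1}\big(\tfrac{1+\eps}{2}\big)+o(1)\Big)\frac n{\sqrt k}.
\]
For $\eps=1/3$ the constant is $0.609\ldots$, whatever the ratio $n/k$.
\end{theorem}

Theorem~\ref{thm:constant} comes from a description of the limiting error, which involves two curves. The first is the distance between $N(0,1)$ and $N(s,1)$, namely
\[
\gamma(s)=2\Phi(s/2)-1 .
\]
The second is a Poisson counterpart. With the supremum over finite families of pairs $\nu_j,u_j>0$, let
\[
\Psi(s)=\sup\Big\{\TV\Big(\bigotimes_j\Poi(\nu_j),\ \bigotimes_j\Poi\big((1+u_j)\nu_j\big)\Big):\ \sum_j\nu_ju_j^2\le s^2\Big\}.
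\]

\begin{theorem}\label{thm:limit}
Under \eqref{eq:regime}, $\gamma(s)\le\liminf\err_k(n,r)\le\limsup\err_k(n,r)\le\Psi(s)$. Moreover:
\begin{enumerate}
\item[(a)] If $s\ge0.85$ or $n\ge13k$, then $\err_k(n,r)\to\gamma(s)$.
\item[(b)] If $n=o(k)$, then $\err_k(n,r)\to\Psi(s)$.
\end{enumerate}
Algorithm~\ref{alg} attains all of these upper bounds.
\end{theorem}

Theorem~\ref{thm:constant} follows from (a) and monotonicity in $r$, because $\gamma$ is continuous and strictly increasing, and $\gamma(0.85)=0.329\ldots<0.33$. The next proposition compares the two curves. Together with (b), it shows that the extra hypothesis in (a) cannot be dropped.

\begin{proposition}\label{prop:psi}
We have $\Psi(s)=\gamma(s)$ for $s\ge0.85$, and $\Psi(s)>\gamma(s)$ for $0<s\le0.19$. For every $s>0$, $\gamma(s)\le\Psi(s)\le\gamma(1.16s)$.
\end{proposition}

For a single additional sample, a version of our argument is exact at every sample size.

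\begin{proposition}\label{prop:chi}
For all $n\ge1$ and $k\ge2$,
\[
\inf_f\sup_{p\in\mathcal C_k}\chi^2\big(f(x_1,\dots,x_n)\,\big\|\,p^{n+1}\big)=\frac{2(k-1)}{n(n+1)} .
\]
The infimum is attained by copying a uniformly chosen sample and shuffling.
\end{proposition}

\subsection{Open Directions}

\paragraph{Small Error at Linear Sample Size.}
Theorem~\ref{thm:limit} does not identify the limit when $s<0.85$ and $n/k$ tends to a constant in $(0,13)$. In that window it determines the number of additional samples only within a factor of $1.16$.
\begin{quote}\emph{How does the minimax error pass from $\Psi(s)$ to $\gamma(s)$ as $n/k$ grows?}\end{quote}
We also leave open the sharp total variation constants when $r$ or $k$ stays bounded.

\paragraph{The Poisson Curve.}
We have no closed form for $\Psi$ below $0.85$. A single Poisson variable beats the normal curve up to about $s=0.2$, and we know of no better example.
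\begin{quote}\emph{Is $\Psi(s)$ always the larger of $\gamma(s)$ and $\max_{\nu>0}e^{-\nu}(1-e^{-s\sqrt\nu})$?}\end{quote}

\subsection{Related Work}

The order $n/\sqrt k$ is due to~\cite{AGSV}, where the impossibility proof is carried out with the constant $800$. We take two devices from that paper: amplifying a Poisson-sized block and appending the unused input, and lowering the effective sample size with one heavy symbol. That paper also suggests sparing rare symbols when copying, in the spirit of Good--Turing estimation. Our rule for $n\ge13k$ does this by a form of absolute discounting~\cite{NEK}.

Axelrod, Garg, Han, Sharan and Valiant~\cite{AGHSV} develop a general theory of the problem. For a $d$-dimensional Gaussian mean they show that the minimax error is exactly $\TV(N(0,I_d/n),N(0,I_d/(n+r)))$. With $d=k$ this tends to $\gamma(s/2)$ under \eqref{eq:regime}, which gives the factor of two mentioned in the abstract. Their bounds for discrete distributions are tight up to constants. Feldman, Kale, Majid and Talwar~\cite[Lemma~3.4]{FKMT} compute the $\chi^2$ divergence of the one-step copying amplifier and bound it by $2k/n^2$. Iterating this bound adds about $0.47\,n/\sqrt k$ samples at error $1/3$. The new part of Proposition~\ref{prop:chi} is the matching lower bound. Bansal, Caro and Mahajan~\cite{BCM} prove lower bounds for structured discrete classes.

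The minimax error is a Le Cam deficiency, and the value of additional observations was studied in this form by Le Cam~\cite{LC74}, Helgeland~\cite{Hel} and Mammen~\cite{Mam}. The last two treat a fixed model as $n\to\infty$. Mammen identifies the Gaussian and binomial families as opposite extremes, an early instance of the effect of integer counts that we exploit. Gaussian and Poisson limit experiments are classical~\cite{LC86}. Our verifier uses Zelterman's correction of Pearson's statistic~\cite{Zel}. For normal and Poisson limits of Pearson's statistic, see~\cite{RW}.

\section{Algorithms and Proof Overview}

\subsection{The Amplifier}

\paragraph{Intuition via Collisions.}
Suppose that $p$ is uniform and $\sqrt k\ll n\ll k$. The number of equal pairs in a genuine sample has standard deviation about $n/\sqrt{2k}$. Copying $r$ samples creates about $r$ more pairs, a shift of $s$ standard deviations. This suggests the error $\gamma(s)$. Now suppose instead that many symbols have expected count of order $1/\sqrt k$. Only boundedly many of them appear twice, and the number that do is nearly Poisson. Copying raises its mean by a constant, and this leads to $\Psi(s)$.

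\begin{algorithm}[ht]
\caption{Amplification by Copying}\label{alg}
\textbf{Input}: samples $x_1,\dots,x_n$ and integers $k,r$. \quad\textbf{Output}: $n+r$ samples.
\begin{algorithmic}[1]
\State Set $n':=n-n^{2/3}$ and $\delta_*:=(r+r^{2/3})/n'$
\State Draw $M\sim\Poi(n')$, and draw $\vartheta$ uniformly from $[0.70,0.71]$
\State Let $\Delta$ be the number of distinct symbols among $x_1,\dots,x_M$
\If{$n\ge13k$ and $\Delta\le\vartheta k$}\Comment{Rule \textsc{Repeats}}
\State $\delta:=1.06\,\delta_*$; position $a\le M$ is eligible if $x_a\in\{x_1,\dots,x_{a-1}\}$
\Else\Comment{Rule \textsc{All}}
\State $\delta:=\delta_*$; every position $a\le M$ is eligible
\EndIf
\State Copy each eligible sample independently with probability $\delta$; let $R$ be the number of copies
\State Shuffle $x_1,\dots,x_M$ and the copies into one block, and append $x_{M+1},\dots,x_n$
\State \textbf{return} the first $n+r$ entries \Comment{If $M>n$ or $R<r$, return anything}
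\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm and Upper Bound.}
Under either fixed rule of Algorithm~\ref{alg}, the counts in the block are independent. We expand the likelihood ratio of each count to first order in $\delta$, with a remainder that is uniform in the probability of the symbol. Under \textsc{All}, every symbol contributes the same variance $2\delta^2$. Every limit is then a product of a Gaussian experiment and Poisson experiments, so the error is asymptotically at most $\Psi(s)$.

\paragraph{Removing the Poisson Loss.}
Section~\ref{sec:compare} shows by Fourier analysis that a Poisson component cannot push the error above $\gamma(s)$ if $s\ge0.85$, or if the Gaussian component has variance at least $0.7s^2$. The second condition holds when about $0.7k$ or more symbols have been seen. When fewer have been seen and $n\ge13k$, we can afford the rule \textsc{Repeats}. It never copies a singleton, and its limits have no Poisson component.

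\subsection{The Verifier}

\paragraph{Lower Bound.}
For a vector of counts $y$ with total $N$, let
\[
U_p(y)=\sum_{i:\,p_i>0}\frac{y_i(y_i-1)}{p_i}-N(N-1).
\]
On a genuine sample this equals $2\sum_{a<b}(\one\{x_a=x_b\}/p_{x_a}-1)$. If $p$ has $\kappa$ atoms, the summands are centered and orthogonal, and each has variance $\kappa-1$. Hence
\begin{equation}\label{eq:var}
\E U_p=0,\qquad \E U_p^2=2N(N-1)(\kappa-1).
\end{equation}
Draw $p$ uniformly from the simplex on $[k]$, and let $X$ and $Y$ be the input and output counts. The posterior of $p$ is Dirichlet with parameters $X_i+1$, so $\E[1/p_i\mid X]=(n+k-1)/X_i$ whenever $X_i\ge1$. Also, since $d_i=Y_i-X_i$ is an integer,
\begin{equation}\label{eq:integer}
Y_i(Y_i-1)-X_i(X_i-1)=2X_id_i+d_i(d_i-1)\ge2X_id_i .
\end{equation}
The factors $X_i$ cancel. Thus the amplifier pays at least the same expected price for an extra count, whichever observed symbol receives it. This already proves the exact result.

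\begin{proof}[Proof of Proposition~\ref{prop:chi}]
The copying amplifier has likelihood ratio $1+U_p/(n(n+1))$ with respect to $p^{n+1}$, so \eqref{eq:var} gives the upper bound. For the lower bound, suppose first that on some input from $[k]^n$ the amplifier can output an unseen symbol. Then its divergence is infinite when $p$ is uniform on the symbols of that input. Otherwise, \eqref{eq:integer} and the posterior mean give
\[
\E U_p(Y)\ge\E U_p(X)+2(n+k-1)-2n=2(k-1).
\]
So $\E U_p(Y)\ge2(k-1)$ for some fixed $p$. By Cauchy--Schwarz and \eqref{eq:var}, the divergence at this $p$ is at least $4(k-1)^2/(2n(n+1)(k-1))$.
\end{proof}

For total variation we need $U_p$ to increase with high probability, although $1/p_i$ has heavy posterior tails. We show that the surplus $d_i(d_i-1)$ in \eqref{eq:integer} pays for any large fluctuation that the amplifier can create. A small random set of symbols with probability zero prevents it from guessing many unseen symbols.

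\paragraph{Lower Bound for Sparse Samples.}
When $n=o(k)$, we hide very light symbols among heavier ones that also appear mostly as singletons. The verifier forces the amplifier to duplicate almost $r$ singletons. The amplifier cannot tell which singletons are light, so it cannot avoid the Poisson loss.

\section{Proofs: Discrete Distributions with Bounded Support}

We assume \eqref{eq:regime} throughout this section, and pass to subsequences freely. Theorem~\ref{thm:limit} follows from Propositions~\ref{prop:upper}--\ref{prop:sparse} below and Proposition~\ref{prop:psi}.

\subsection{Upper Bound}

\begin{proposition}\label{prop:upper}
If Algorithm~\ref{alg} always uses rule \textsc{All}, its worst-case error is at most $\Psi(s)+o(1)$.
\end{proposition}

Extend the input to an infinite i.i.d.\ sequence, so that the block is defined even when $M>n$. Fix either rule. For each atom $i$ of $p$, let $\lambda_i=(1+\delta)n'p_i$, let $P_i=\Poi(\lambda_i)$, and let $Q_i$ be the law of the count of $i$ in the block.

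\begin{lemma}\label{lem:depoi}
With a fixed rule, the error at $p$ is at most $\TV(\bigotimes_iP_i,\bigotimes_iQ_i)+\Pr[M>n]+\Pr[R<r]$.
\end{lemma}
\begin{proof}
The counts in the block are independent, and given the counts its order is uniform. So the first term is the distance between the block and a genuine sample of size $\Poi((1+\delta)n')$. To each of these, append infinitely many fresh samples and keep the first $n+r$ entries. The genuine sample then has law $p^{n+r}$. For the block, use $x_{M+1},x_{M+2},\dots$ as the fresh samples. The result is the algorithm's output unless $M>n$ or $R<r$.
\end{proof}

For $y\sim\Poi(\lambda)$, define
\[
h_\lambda(y)=\frac{(y-\lambda)^2-y}{\lambda}=\frac{y(y-1)}\lambda-2y+\lambda .
\]
This function satisfies
\begin{equation}\label{eq:h}
h_\lambda\ge-2,\qquad \E h_\lambda=0,\qquad \E h_\lambda^2=2,\qquad \E h_\lambda^4=O(1+\lambda^{-2}).
\end{equation}
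The first bound follows from $y(y-1)/\lambda+\lambda\ge2(y-1)$. For the last, use the bounded moments of $(y-\lambda)/\sqrt\lambda$ when $\lambda\ge1$, and $\E(y(y-1))^4=O(\lambda^2)$ when $\lambda\le1$. Norms of functions of $y$ are taken under $\Poi(\lambda)$.

\begin{lemma}\label{lem:all}
Under rule \textsc{All} with any rate $\delta\le1/4$, the ratio $\ell=dQ_i/dP_i$ satisfies $\|\ell-1-\delta h_{\lambda}\|_2=O(\delta^2)$, uniformly in $\lambda=\lambda_i>0$.
\end{lemma}
\begin{proof}
Let $\pi_\lambda$ be the Poisson mass function. The Charlier polynomials $c_j=(\partial_\lambda^j\pi_\lambda)/\pi_\lambda$ are orthogonal, with $\|c_j\|_2^2=j!/\lambda^j$, and $c_j\pi_\lambda$ has generating function $(z-1)^je^{\lambda(z-1)}$. The generating function of $Q_i$ is $\exp(\lambda(z-1)+\delta'\lambda(z-1)^2)$, where $\delta'=\delta/(1+\delta)$. Therefore
\begin{equation}\label{eq:charlier}
\ell=\sum_{j\ge0}\frac{(\delta'\lambda)^j}{j!}\,c_{2j}.
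\end{equation}
Term $j$ has squared norm $\binom{2j}{j}\delta'^{2j}$, and $\lambda c_2=h_\lambda$. The claim follows.
\end{proof}

Next we describe the possible limits. The Fourier transform of the Cauchy density gives an identity that is familiar from option pricing~\cite{Lewis}:
\begin{equation}\label{eq:min}
\min(1,L)=\sqrt L\,e^{-|\log L|/2}=\frac1{2\pi}\int_{\mathbb R}\frac{L^{1/2+i\xi}}{\xi^2+1/4}\,d\xi\qquad(L>0).
\end{equation}
With $z=\frac12+i\xi$, put $\psi_\xi(u)=((1+u)^z-1-zu)/u^2$. This extends continuously to the compact interval $[-\frac12,\infty]$, and its real part is nonpositive. For a finite measure $\rho$ on $[0,\infty]$, with total mass $|\rho|$, define
\[
\cT(\rho)=1-\frac1{2\pi}\int_{\mathbb R}\frac{\exp(\int\psi_\xi\,d\rho)}{\xi^2+1/4}\,d\xi .
\]
By dominated convergence, $\cT$ is weakly continuous. Suppose that $\rho$ has mass $\rho_0$ at $0$ and mass $\nu_ju_j^2$ at each of finitely many points $u_j\in(0,\infty)$. Then \eqref{eq:min} shows that $\cT(\rho)$ is the total variation distance between
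\begin{equation}\label{eq:pair}
P_\rho=N(0,1)\otimes\bigotimes_j\Poi(\nu_j)\quad\text{and}\quad Q_\rho=N(\sqrt{\rho_0},1)\otimes\bigotimes_j\Poi((1+u_j)\nu_j).
\end{equation}
Measures with finite support in $(0,\infty)$ are weakly dense among those of the same mass, so
\begin{equation}\label{eq:psisup}
\Psi(s)=\sup\{\cT(\rho):|\rho|\le s^2\}.
\end{equation}

Write $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. This is subadditive over products, and $\TV\le H$. To bound it we use
\begin{equation}\label{eq:hell}
(\sqrt f-\sqrt g)^2\le\min\{|f-g|,\ 2(f-g)^2\}\qquad(f\ge0,\ g\ge1/2).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $k\delta^2=O(1)$. Suppose that functions $g_i\ge-3$ satisfy $\E_{P_i}g_i=0$, $\E_{P_i}g_i^2\le3$ and $H^2(Q_i,(1+\delta g_i)P_i)=o(\delta^2)$, uniformly in $i$. Then along a subsequence the measures $\sum_iu^2P_i[\delta g_i\in du]$ converge weakly to a measure $\rho$ on $[0,\infty]$, and $\TV(\bigotimes_iP_i,\bigotimes_iQ_i)\to\cT(\rho)$.
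\end{lemma}
\begin{proof}
The measures have bounded mass and live on $[-3\delta,\infty]$, which gives the subsequence. Replacing every $Q_i$ by $(1+\delta g_i)P_i$ changes the distance by $o(1)$. The likelihood ratio is then $L=\prod_i(1+\delta g_i)$. For fixed $\xi$,
\[
\E L^{1/2+i\xi}=\prod_i\Big(1+\delta^2\,\E\big[g_i^2\,\psi_\xi(\delta g_i)\big]\Big)\to\exp\int\psi_\xi\,d\rho,
\]
because each factor is $1+O(\delta^2)$. Since $|\E L^{1/2+i\xi}|\le1$, we can pass to the limit in \eqref{eq:min}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take any sequence of distributions $p\in\mathcal C_k$. Since $R\sim\Poi(r+r^{2/3})$, both probabilities in Lemma~\ref{lem:depoi} tend to zero. By \eqref{eq:h}, \eqref{eq:hell} and Lemma~\ref{lem:all}, we may apply Lemma~\ref{lem:limit} with $g_i=h_{\lambda_i}$. Every limit satisfies $|\rho|\le\lim2k\delta^2=s^2$. Now use \eqref{eq:psisup}.
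\end{proof}

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
$\liminf\err_k(n,r)\ge\gamma(s)$.
\end{proposition}

We give a prior on $p$ and a verifier that knows $p$. For any amplifier, the prior average of the difference between the rejection probabilities of amplified and genuine data is a lower bound on its worst-case error.

Assume first that $n\le k^{9/8}$. Put $b=rk/(n+k)$. If $n\le k$, then $b\ge r/2$. If $n>k$, then $b=\Theta(\sqrt k)$ and $r=O(k^{5/8})$. In both cases
\begin{equation}\label{eq:b}
b\to\infty,\qquad r=O(b^{5/4}),\qquad r=o(k).
\end{equation}
Let $S$ be a uniformly random subset of $[k]$ of size $\kappa=k-\lceil k/\sqrt b\,\rceil$, and let $p$ be uniform on the simplex over $S$. Write $Z_p=U_p/(n\sqrt{2k})$. The verifier rejects if it sees a symbol outside $S$ or if $Z_p>s/2$.

\begin{lemma}\label{lem:clt}
Under this prior, for a genuine sample of size $N\in\{n,n+r\}$, the statistic $Z_p$ converges in law to $N(0,1)$.
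\end{lemma}
\begin{proof}
Replace the first $N$ terms of an i.i.d.\ sequence by the first $M\sim\Poi(N)$ terms. By the orthogonality used in \eqref{eq:var}, the mean squared change in $U_p$ is
\[
2(\kappa-1)\,\E|M(M-1)-N(N-1)|=O(kN^{3/2})=o(kn^2).
\]
Given $p$, the new counts $y_i$ are independent Poisson variables, and $U_p/N=\sum_{i\in S}h_{Np_i}(y_i)-h_N(M)$. The last term is bounded in probability. By \eqref{eq:h}, for every $\eta>0$,
\[
\frac1k\sum_{i\in S}\E\big[h_{Np_i}^2\one\{|h_{Np_i}|>\eta\sqrt k\}\,\big|\,p\big]\le\frac1k\sum_{i\in S}\min\Big\{2,\ O\Big(\frac{1+(Np_i)^{-2}}{\eta^2k}\Big)\Big\}.
\]
For $i\in S$ we have $\Pr[p_i\le t]\le kt$. As $N/\sqrt k\to\infty$, it follows that $\sqrt k\,Np_i\to\infty$ in probability. So the right side tends to zero in mean, and Lindeberg's theorem applies conditionally on $p$.
\end{proof}

\begin{fact}[von Bahr and Esseen~\cite{vBE}]\label{fact:vbe}
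Independent centered variables $\zeta_i$ satisfy $\E|\sum_i\zeta_i|^{3/2}\le2\sum_i\E|\zeta_i|^{3/2}$.
\end{fact}

\begin{lemma}\label{lem:increase}
Let $X$ and $Y$ be the input and output counts of any amplifier. With high probability, either $Y$ contains a symbol outside $S$, or $Z_p(Y)\ge Z_p(X)+s-o(1)$. The error terms do not depend on the amplifier.
\end{lemma}
\begin{proof}
\emph{Step 1: Few new symbols and no large counts.} Let $j$ be the number of symbols with $X_i=0<Y_i$. Given $(X,Y)$, the set $S$ is uniform among the $\kappa$-subsets of $[k]$ that contain the observed symbols. It contains all $j$ new symbols with probability at most $(\kappa/k)^j\le e^{-j/\sqrt b}$. So we may assume that $j\le b^{2/3}$ and that $Y$ is supported on $S$.

Given $S$, the vector $X$ is uniform over all count vectors on $S$ with total $n$. Hence $\Pr[X_i\ge t]\le(n/(n+\kappa-1))^t$ for integers $t\ge1$. With high probability, $\max_iX_i\le4$ if $n\le k^{3/4}$, and $\max_iX_i=O((1+n/k)\log k)$ in general. Now $b=\Omega(k^{1/4})$ for $k^{3/4}<n\le k$, and $b=\Theta(\sqrt k)$ for $k<n\le k^{9/8}$. So we may also assume that $\max_iX_i\le b^{1/3}$.

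\emph{Step 2: The posterior.} Condition on $(X,Y,S)$. We can write $p_i=G_i/G$, where the $G_i\sim\mathrm{Gamma}(X_i+1)$, $i\in S$, are independent and $G=\sum_iG_i$. With high probability $G=n+k+o(k)$.

The sums below run over symbols with $X_i+Y_i>0$. Put $\tilde X_i=\max(X_i,1)$. Let $\tilde G_i=G_i$ if $X_i\ge1$, and otherwise let $\tilde G_i$ be $G_i$ plus an independent standard exponential variable. Then $\tilde G_i\sim\mathrm{Gamma}(\tilde X_i+1)$. The variables $V_i=\tilde X_i/\tilde G_i$ are independent, and
\[
\E V_i=1,\qquad \E V_i^{-1}\le2,\qquad \E V_i^{3/2}=\frac{\tilde X_i^{3/2}\,\Gamma(\tilde X_i-\frac12)}{\Gamma(\tilde X_i+1)}=O(1).
\]
Let $d_i=Y_i-\tilde X_i$, $e_i=d_i(d_i-1)/\tilde X_i\ge0$ and $E=\sum_ie_i$. Then $\sum_id_i=r-j$. The identity in \eqref{eq:integer}, applied with $\tilde X_i$, gives
\begin{equation}\label{eq:decomp}
\sum_i\frac{Y_i(Y_i-1)-X_i(X_i-1)}{G_i}\ \ge\ 2(r-j)+2\sum_id_i(V_i-1)+\sum_ie_iV_i .
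\end{equation}
Here we used that the numerator is nonnegative when $X_i=0$, so replacing $G_i$ by $\tilde G_i$ can only decrease that term.

\emph{Step 3: The surplus pays for the fluctuations.} Since the $d_i$ are integers,
\[
\sum_i|d_i|^{3/2}\le\sum_id_i^2=\sum_i(d_i+\tilde X_ie_i)\le r+b^{1/3}E .
\]
Let $\omega=\log b$. By Fact~\ref{fact:vbe} and Markov's inequality, with high probability
\[
\Big|\sum_id_i(V_i-1)\Big|\le\omega\,(r^{2/3}+b^{2/9}E^{2/3}).
\]
Also $\sum_ie_i/V_i\le\omega E$ with high probability, and then $\sum_ie_iV_i\ge E/\omega$ by Cauchy--Schwarz. The maximum of $2\omega b^{2/9}E^{2/3}-E/\omega$ over $E\ge0$ is $O(\omega^5b^{2/3})$. By \eqref{eq:b}, $\omega r^{2/3}=o(b)$. Thus the right side of \eqref{eq:decomp} is at least $2r-o(b)$.

Multiply by $G$, and use $b(n+k)=rk$ and $r=o(k)$. This gives
\[
U_p(Y)-U_p(X)\ge2r(n+k)-o(rk)-(2nr+r^2-r)=2rk-o(rk).
\]
Dividing by $n\sqrt{2k}$ completes the proof.
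\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $n\le k^{9/8}$. By Lemmas~\ref{lem:clt} and~\ref{lem:increase}, genuine data are rejected with probability $\Phi(-s/2)+o(1)$, and amplified data with probability at least $\Phi(s/2)-o(1)$. The difference is at least $\gamma(s)-o(1)$.

For $n>k^{9/8}$ we reduce to this case. Set
\[
n_0=\lfloor(k-1)^{9/8}\rfloor,\qquad t=\sqrt{n_0}\,\log k,\qquad q=\frac{n_0-t}{n},\qquad r_0=\lfloor qr-2t\rfloor .
\]
Since $qr=\Theta(k^{5/8})$ and $t=o(k^{5/8})$, the triple $(k-1,n_0,r_0)$ satisfies \eqref{eq:regime} with the same $s$. For $p$ on $[k-1]$, let $p'$ draw from $p$ with probability $q$ and return the symbol $k$ otherwise. By Chebyshev's inequality, $n_0$ samples from $p$ suffice with high probability to simulate $n$ samples from $p'$. Amplify these to $n+r$ samples, delete every occurrence of $k$, and keep the first $n_0+r_0$ entries.

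On genuine data, the number of entries that survive deletion has mean at least $n_0+r_0+t$ and variance $O(n_0)$. So enough survive with high probability, and they are i.i.d.\ from $p$. An amplifier for $(k,n,r)$ with error $\eps$ therefore gives one for $(k-1,n_0,r_0)$, on distributions over $[k-1]$, with error $\eps+o(1)$.
\end{proof}

\subsection{Upper Bound for Dense Samples}

\begin{proposition}\label{prop:dense}
If $n\ge13k$, the worst-case error of Algorithm~\ref{alg} is at most $\gamma(s)+o(1)$.
\end{proposition}

We need the analogue of Lemma~\ref{lem:all} for rule \textsc{Repeats}. Let
\[
\tilde h_\lambda(y)=h_\lambda(y)+\one\{y\ge1\}-\frac y\lambda\one\{y\ge2\}.
\]

\begin{lemma}\label{lem:repeats}
We have $\tilde h_\lambda\ge-3$, $\E\tilde h_\lambda=0$ and $\E\tilde h_\lambda^2\le\frac52(1-e^{-\lambda})$. The family $\{\tilde h_\lambda^2:\lambda>0\}$ is uniformly integrable. Under rule \textsc{Repeats}, $H^2(Q_i,(1+\delta\tilde h_\lambda)P_i)=o(\delta^2)$ uniformly in $\lambda=\lambda_i$.
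\end{lemma}
\begin{proof}
The values at $0$ and $1$ are $\lambda$ and $\lambda-1$. For $y\ge2$ the value is $y(y-2)/\lambda+\lambda-2y+1\ge-3$. Write
\[
\tilde h_\lambda-h_\lambda=1-\frac y\lambda-\one\{y=0\}+\frac1\lambda\one\{y=1\}.
\]
This function has mean zero and second moment $e^{-\lambda}+(1-e^{-\lambda})/\lambda$, and its inner product with $h_\lambda$ is $-2e^{-\lambda}$. Since $\coth(\lambda/2)\ge2/\lambda$,
\[
\E\tilde h_\lambda^2=(1-e^{-\lambda})\Big(2+\frac1\lambda-\frac1{e^\lambda-1}\Big)\le\frac52(1-e^{-\lambda}).
\]
For every $\eta>0$, the second moments are at most $5\eta/2$ when $\lambda\le\eta$, and the fourth moments are bounded when $\lambda\ge\eta$. This gives uniform integrability.

Let $\tilde\ell$ be the likelihood ratio under \textsc{Repeats}, and $\ell$ the ratio under \textsc{All} at the same rate $\delta$. Define the operators $\cS f(y)=\frac y\lambda f(y-1)$ and $\cB f=(1-\cS)(f\one\{y\ge1\})$. The count under \textsc{All} is obtained from the count under \textsc{Repeats} by adding a Bernoulli$(\delta)$ variable whenever the latter is positive. Hence $\tilde\ell=\ell+\delta\cB\tilde\ell$ and $0\le\tilde\ell\le2\ell$. Iterating once,
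\[
\tilde\ell-1-\delta\tilde h_\lambda=(\ell-1-\delta h_\lambda)+e,\qquad e=\delta\cB(\ell-1)+\delta^2\cB^2\tilde\ell .
\]

We bound $e$ in two ways. First, $\cS$ is a positive operator with $|\cS f|=\cS|f|$, so $|\cB f|\le(1+\cS)|f|$. Generating functions show that $\cS c_j=c_j+c_{j+1}$. Applying this termwise in \eqref{eq:charlier} gives
\[
\|\cS(\ell-1)\|_2=O(\delta(1+\lambda^{-1/2})),\qquad \|(1+\cS)^2\ell\|_2=O(1+\lambda^{-1}).
\]
So $\|e\|_2^2=O(\delta^3)$ when $\lambda\ge\sqrt\delta$. Second, $\cS$ preserves the $L^1$ norm, so $\|\cB f\|_1\le2\|f\one\{y\ge1\}\|_1\le2\sqrt\lambda\,\|f\|_2$. So $\|e\|_1=O(\delta^2\sqrt\lambda)=O(\delta^{9/4})$ when $\lambda<\sqrt\delta$. By \eqref{eq:hell}, the squared Hellinger distance is
\[
O\big(\|\ell-1-\delta h_\lambda\|_2^2+\min\{\|e\|_1,\|e\|_2^2\}\big)=o(\delta^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
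Take any sequence of distributions. The number $\Delta$ has mean $\bar\Delta=\sum_i(1-e^{-n'p_i})$ and variance at most $k$. With high probability over $\vartheta$, we have $|\bar\Delta-\vartheta k|>k^{2/3}$. For each such $\vartheta$, the algorithm agrees with high probability with one that uses a fixed rule. By convexity of total variation, it suffices to treat the following two cases.

\emph{Case 1: $\bar\Delta\ge0.7k$ and the rule is \textsc{All}.} For every $\eta>0$, at least $(0.7-\eta)k$ symbols have $\lambda_i\ge\eta$. For these symbols $\E h_{\lambda_i}^4$ is bounded, so their contribution to the measure in Lemma~\ref{lem:limit} concentrates at $0$. Thus every limit has $\rho(\{0\})\ge0.7s^2$ and $|\rho|\le s^2$. Lemma~\ref{lem:mostly} in Section~\ref{sec:compare} gives $\cT(\rho)\le\gamma(s)$.

\emph{Case 2: $\bar\Delta\le0.71k$ and the rule is \textsc{Repeats}.} With high probability there are $M-\Delta\ge(1-0.71/13-o(1))n$ eligible positions. Since $1.06\,(1-0.71/13)>1.002$, we have $R\ge r$ with high probability. Apply Lemma~\ref{lem:limit} with $g_i=\tilde h_{\lambda_i}$. By uniform integrability, every limit $\rho$ is concentrated at $0$. Since $\sum_i(1-e^{-\lambda_i})\le(1+\delta)\bar\Delta$,
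\[
|\rho|\le1.06^2\cdot\tfrac52\cdot0.71\cdot\tfrac{s^2}2<s^2 .
\]
Hence $\cT(\rho)=\gamma(\sqrt{|\rho|})\le\gamma(s)$.
\end{proof}

\subsection{Lower Bound for Sparse Samples}

\begin{proposition}\label{prop:sparse}
If $n=o(k)$, then $\liminf\err_k(n,r)\ge\Psi(s)$.
\end{proposition}
\begin{proof}
Fix pairs $(\nu_j,u_j)_{1\le j\le J}$ with $\sum_j\nu_ju_j^2<s^2$, and let $P,Q$ be the two Poisson products in the definition of $\Psi$. By continuity, it suffices to prove the lower bound $\TV(P,Q)$. This distance equals $Q(\mathcal U)-P(\mathcal U)$, where
\[
\mathcal U=\Big\{c\in\mathbb Z_{\ge0}^J:\ \prod_j(1+u_j)^{c_j}>e^{\sum_j\nu_ju_j}\Big\}.
\]
The set $\mathcal U$ is increasing and has finite complement.

\emph{Step 1: The prior.} Put $\delta=r/n$. For $j\ge1$, class $j$ has $\lfloor k\nu_ju_j^2/s^2\rfloor$ symbols, each of probability $2\delta/(nu_j)$. These \emph{light} symbols have total mass $O(1/r)$. Class $0$ has $k_0=\lceil k^{3/4}n^{1/4}\rceil$ symbols, which share the remaining mass equally. We have $n\ll\sqrt{nk}\ll k_0\ll k$, and every probability is eventually at most $1/k_0$. The other symbols have probability zero, and they make up at least a constant fraction of $[k]$. Assign the labels in $[k]$ uniformly at random.

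Let $C_j(y)$ count the symbols of class $j$ with $y_i\ge2$, and write $C=(C_1,\dots,C_J)$. These counts increase when samples are added, so they can be sandwiched between their values on two Poissonized samples of mean size $(1\pm o(1))n$. For genuine samples of size $n$ or $n+r$, this shows that $C$ converges in law to $P$, and that $C_0=(1+o(1))n^2/(2k_0)$ with high probability. The input counts $X$ then have the following properties with high probability.
\begin{enumerate}
\item No light symbol appears three times. The expected number that do is $O(k\delta^3)=o(1)$.
\item Class $j\ge1$ has $(1+o(1))\nu_ju_j/\delta$ singletons. Indeed, the number of samples in the class is binomial with this mean, and $C_j$ is bounded in probability.
\item There are $(1-o(1))n$ singletons in all. The expected number of other samples is at most $n^2/k_0$.
\item There are $(1+o(1))n^2/(2k_0)\gg r$ symbols that appear exactly twice. The expected number that appear more often is at most $n^3/k_0^2=o(n^2/k_0)$.
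\end{enumerate}

\emph{Step 2: The verifier.} Let $B(y)=\sum_i(y_i-2)_+$. In a genuine sample of size at most $2n$, removing a given entry changes $B$ by at most one, and changes it with probability $O(n^2/k_0^2)$. So the means of $B$ at sizes $n$ and $n+r$ differ by $o(r)$. By the Efron--Stein inequality, its variance at both sizes is $O(n^3/k_0^2)=o(r^2)$. Choose $t=o(r)$ such that, at both sizes, $|B-\E B(X)|\le t$ with high probability.

The verifier rejects $y$ if it contains a symbol of probability zero, if $B(y)>\E B(X)+t$, or if $C(y)\in\mathcal U$. Genuine data are rejected with probability $P(\mathcal U)+o(1)$.

\emph{Step 3: The amplifier must duplicate singletons.} Condition on $X$, on the output counts $Y$, and on the table that records how many symbols of each class have each input count. This fixes $C(X)$. Among symbols with the same input count, the classes are assigned uniformly at random. If $Y$ has more than $\sqrt r$ unseen symbols, the first test therefore rejects with high probability. So we need only consider outputs with at most $\sqrt r$ unseen symbols and with $B(Y)\le B(X)+2t$. Define
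\[
\mathcal A=\{i:X_i=1,\ Y_i\ge2\},\qquad \mathcal D=\{i:X_i=2,\ Y_i\le1\}.
\]
The total of any count vector $y$ is $\#\{i:y_i\ge1\}+\#\{i:y_i\ge2\}+B(y)$. Comparing $Y$ with $X$ gives
\[
|\mathcal A|\ge|\mathcal D|+r-2\sqrt r-2t=|\mathcal D|+r-o(r).
\]

\emph{Step 4: Rejection.} Consider a fixed set of $(K+o(1))r$ singletons, where $K>0$ is constant. Its class counts are multivariate hypergeometric. By properties 2 and 3, the counts of the light classes converge to independent $\Poi(K\nu_ju_j)$ variables.

Fix $\eta>0$, and choose $K$ so large that this Poisson vector lies in $\mathcal U$ with probability at least $1-\eta$. If $|\mathcal A|\ge Kr$, the conditional rejection probability is at least $1-\eta-o(1)$. Otherwise $|\mathcal D|<Kr$. By property 4 and the tightness of $C(X)$, the set $\mathcal D$ then contains no light symbol with high probability. On that event, property 1 shows that $C_j(Y)$ is at least $C_j(X)$ plus the number of class-$j$ symbols in $\mathcal A$.

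In both cases the conditional rejection probability is at least $\Pr[C(X)+\Pi\in\mathcal U\mid C(X)]-\eta-o(1)$, where $\Pi\sim\bigotimes_j\Poi(\nu_ju_j)$ is independent. Averaging gives $Q(\mathcal U)-\eta-o(1)$, and $\eta$ was arbitrary.
\end{proof}

\section{Proofs: Comparing the Poisson and Normal Curves}\label{sec:compare}

In this section we prove Proposition~\ref{prop:psi} and Lemma~\ref{lem:mostly}. By weak continuity, we may assume in all upper bounds on $\cT(\rho)$ that $\rho$ is finitely supported as in \eqref{eq:pair}. The approximation can be chosen to preserve $|\rho|$ and $\rho(\{0\})$. Throughout, $|\rho|\le s^2$ and $Z\sim N(0,1)$.

\subsection{A Change of Measure}

Put $w_j=\log(1+u_j)$ and $\mu_j=\nu_je^{w_j/2}$. The geometric mean of the two laws in \eqref{eq:pair} is
\[
\sqrt{P_\rho Q_\rho}=\exp\Big(-\frac{\rho_0}8-\sum_j\mu_j\big(\cosh\tfrac{w_j}2-1\big)\Big)\,\tilde P,\qquad \tilde P=N(\tfrac12\sqrt{\rho_0},1)\otimes\bigotimes_j\Poi(\mu_j).
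\]
Under $\tilde P$, the log-likelihood ratio has mean $-\sum_j\mu_j(2\sinh\frac{w_j}2-w_j)$ and variance $\sigma^2=\rho_0+\sum_j\mu_jw_j^2$. We may assume that $\sigma>0$. Let $Y$ be this log-likelihood ratio standardized to mean $0$ and variance $1$, and set $m_\rho=\E e^{-\sigma|Y|/2}$. The first identity in \eqref{eq:min} and the triangle inequality give
\[
-\log(1-\cT(\rho))\le\frac{\rho_0}8+\sum_j\mu_j\big(e^{w_j/2}-1-\tfrac{w_j}2\big)-\log m_\rho .
\]
We also have
\begin{equation}\label{eq:series}
\nu_ju_j^2=\mu_je^{-w_j/2}(e^{w_j}-1)^2=\mu_j\sum_{l\ge2}\big(3^l-2+(-1)^l\big)\frac{(w_j/2)^l}{l!}.
\end{equation}
The term $l=2$ is $\mu_jw_j^2$, and $3^l-2+(-1)^l\ge24$ for $l\ge3$. Therefore $\sigma\le s$, and
\begin{equation}\label{eq:tilt}
-\log(1-\cT(\rho))\le\frac{\sigma^2}8+\frac{s^2-\sigma^2}{24}-\log m_\rho .
\end{equation}

Let $W$ equal $0$ with probability $\rho_0/\sigma^2$ and $w_j$ with probability $\mu_jw_j^2/\sigma^2$. Write $w=\E W$. By \eqref{eq:series} and Jensen's inequality,
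\begin{equation}\label{eq:gain}
\frac{s^2}{\sigma^2}\ge1+\frac w2+\frac{5w^2}{24}+\frac{w^3}{16}+\frac{91w^4}{5760}\ge\Big(1+\frac w4+\frac{w^2}{14}\Big)^2 .
\end{equation}
So jumps force $\sigma$ below $s$. We will weigh this gain against the departure of $Y$ from normality.

Let $V=W/\sigma$ and $c(v)=\cos v-1+v^2/2$. With $\phi_0(x)=e^{-x^2/2}$, the characteristic function of $Y$ is
\[
\phi(x)=\phi_0(x)\,e^{D(x)-iI(x)},\qquad D(x)=\E\frac{c(xV)}{V^2},\qquad I(x)=\E\frac{c'(xV)}{V^2},
\]
where both ratios are $0$ at $V=0$. For $v\ge0$,
\begin{equation}\label{eq:sin}
0\le c'(v)=v-\sin v\le\min\{v^3/6,\ v^2/\pi\}.
\end{equation}
The last bound says that $\sin v\ge v(\pi-v)/\pi$. It follows from the cubic bound on $[0,\pi/2]$, by symmetry on $[\pi/2,\pi]$, and from $\sin v\ge\pi-v$ beyond $\pi$. Writing $\bar v=\E V=w/\sigma$, we obtain for $x\ge0$
\begin{equation}\label{eq:DI}
0\le D(x)\le\frac{\bar vx^3}{3\pi},\qquad 0\le I(x)\le\min\Big\{\frac{\bar vx^3}6,\ \frac{x^2}\pi\Big\}.
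\end{equation}
In particular, $\cos I(x)\ge0$ for $0\le x\le x_1:=\pi/\sqrt2$.

\begin{lemma}\label{lem:abs}
$\E|Y|\le5/(4\sqrt2)$, and hence $-\log m_\rho\le0.442\,\sigma$.
\end{lemma}
\begin{proof}
The function $t^2+\pi\cos t$ has minimum $\pi^2/4$, attained at $t=\pm\pi/2$. Take $t=x_1|Y|-\pi$. Since $\E\cos(x_1Y)\ge0$, we get $\E(|Y|-\sqrt2)^2\ge1/2$. Expanding the square gives the first claim, and Jensen's inequality gives the second.
\end{proof}

Define $F(t)=-\log(1-\gamma(t))$ and $m(t)=\E e^{-t|Z|/2}=e^{t^2/8-F(t)}$. Then $F'(t)=1/(\sqrt{2\pi}\,m(t))$, and this is half the normal hazard rate at $t/2$. The hazard rate $\Phi'(x)/\Phi(-x)$ exceeds $x$, and it is convex~\cite{Sam}. At $0$ it has value $\sqrt{2/\pi}$ and slope $2/\pi$. Hence, for $t\ge0$,
\begin{equation}\label{eq:F}
F''(t)\ge\frac1{2\pi},\qquad F'(t)\ge\max\Big\{\frac1{\sqrt{2\pi}}+\frac t{2\pi},\ \frac t4\Big\},\qquad F(t)\ge\frac t{\sqrt{2\pi}}+\frac{t^2}{4\pi}.
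\end{equation}
Finally, with $a=\sigma/2$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
m(\sigma)-m_\rho=\frac\sigma\pi\int_0^\infty\frac{\phi_0(x)-\operatorname{Re}\phi(x)}{x^2+a^2}\,dx .
\end{equation}

\subsection{Upper Bound when the Error Is Not Small}

Since $Y$ may live on a lattice, $\phi$ need not decay. We remove the high frequencies with P\'olya's criterion.

\begin{fact}[P\'olya~\cite{Pol}]\label{fact:polya}
If $g$ is continuous, convex and integrable on $[0,\infty)$ and decreases to zero, then $\int_0^\infty g(x)\cos(xy)\,dx\ge0$ for every real $y$.
\end{fact}

\begin{lemma}\label{lem:smooth}
If $0<w\le3\pi$, then $\displaystyle m(\sigma)-m_\rho\le\frac{w}{\sqrt{2\pi}}\Big(0.057+0.136\,\frac w\sigma\Big)$.
\end{lemma}
\begin{proof}
Let $T=3\pi/(2\bar v)$, so that $T\ge a$. Let $g(x)$ equal $1/(x^2+a^2)$ for $x\ge T$, and extend it to $[0,T]$ by its tangent line at $T$. Then $g$ satisfies the hypotheses of Fact~\ref{fact:polya}, and $g\le g(0)\le3/T^2$. Hence
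\[
\int_0^\infty g\,(\phi_0-\operatorname{Re}\phi)\,dx\le\int_0^\infty g\,\phi_0\,dx\le\frac{3\sqrt{\pi/2}}{T^2}.
\]
The rest of the kernel vanishes beyond $T$. For $y=x/T\in(0,1)$ it satisfies
\[
0\le\frac1{x^2+a^2}-g(x)=\frac{(T-x)^2(T^2+2Tx-a^2)}{(x^2+a^2)(T^2+a^2)^2}\le\frac{(1-y)^2(1+2y)}{x^2}\le\frac1{x^2}.
\]
We integrate it against
\[
\phi_0-\operatorname{Re}\phi=\phi_0(1-\cos I)-(|\phi|-\phi_0)\cos I\le\tfrac12\phi_0I^2+(|\phi|-\phi_0)\one\{x>x_1\}.
\]
By \eqref{eq:DI}, $I^2\le\bar vx^5/(6\pi)$. So the first term contributes at most $\bar v/(6\pi)=1/(4T)$.

For the second term put $A=x^2/2$, so that $D\le Ay$. Since $t^3e^{-t}\le27/e^3$,
\[
|\phi|-\phi_0\le\int_0^yAe^{-A(1-\tau)}d\tau\le\frac{27}{e^3A^2}\int_0^y\frac{d\tau}{(1-\tau)^3}=\frac{27}{e^3A^2}\cdot\frac{y(1-y/2)}{(1-y)^2}.
\]
As $(1-y/2)(1+2y)\le25/16$, the second term contributes at most
\[
\frac{27}{e^3}\cdot\frac{25}{16}\int_{x_1}^\infty\frac{4\,dx}{Tx^5}=\frac{675}{4e^3\pi^4\,T}\le\frac{0.0863}T .
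\]
The integral in \eqref{eq:fourier} is therefore at most $0.3363/T+3\sqrt{\pi/2}/T^2\le\sqrt{\pi/2}\,(0.057\,\bar v+0.136\,\bar v^2)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $s\ge0.85$ and $|\rho|\le s^2$, then $\cT(\rho)\le\gamma(s)$.
\end{lemma}
\begin{proof}
Suppose that $\cT(\rho)>\gamma(s)$. Put $\Lambda=\log(m(\sigma)/m_\rho)$ and $F_1(t)=F(t)-t^2/24$. Also put
\[
\alpha=0.0431+0.0455\,\sigma,\qquad \beta=0.3989+0.0758\,\sigma .
\]
By \eqref{eq:F}, $F_1$ is convex and $F_1'(\sigma)\ge\beta$. By Lemma~\ref{lem:abs} and \eqref{eq:F}, $\Lambda\le\min\{\alpha\sigma,\,0.442\,\sigma\}$. On the other hand, \eqref{eq:tilt} and \eqref{eq:gain} give
\begin{equation}\label{eq:Lambda}
\Lambda>F_1(s)-F_1(\sigma)\ge F_1'(\sigma)(s-\sigma)\ge F_1'(\sigma)\,\sigma\Big(\frac w4+\frac{w^2}{14}\Big).
\end{equation}
In particular $\Lambda>0$, so $Y$ is not normal and $w>0$. It also follows that
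\begin{equation}\label{eq:w}
\frac w4+\frac{w^2}{14}\le\frac s\sigma-1<\frac\alpha\beta .
\end{equation}
The ratio $\alpha/\beta$ increases with $\sigma$ and stays below $0.61$, so $w<3$. If $\sigma\le0.72$, then $\alpha/\beta<0.168$ and $s<0.85$. Hence $\sigma>0.72$.

Lemma~\ref{lem:smooth} gives $1-e^{-\Lambda}\le F'(\sigma)\,w\,(0.057+0.136\,w/\sigma)$. Dividing by \eqref{eq:Lambda},
\begin{equation}\label{eq:final}
\frac{1-e^{-\Lambda}}\Lambda<\frac{F'(\sigma)}{F_1'(\sigma)}\cdot\frac{0.057+0.136\,w/\sigma}{\sigma\,(1/4+w/14)} .
\end{equation}
We show that this is false for every $\sigma>0.72$. The left side is at least $\max\{1-\Lambda/2,\ 1/(1+\Lambda)\}$. By \eqref{eq:F}, the first factor on the right is at most $\min\{1+\sigma/(12\beta),\ 3/2\}$, and this bound is nondecreasing in $\sigma$.

For $\sigma\le1.5$, the second factor increases with $w$ and decreases with $\sigma$. We bound $w$ by \eqref{eq:w} and evaluate each quantity at its worst endpoint:
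\[
\begin{array}{c|ccccc|c}
\sigma&\alpha/\beta\le&w\le&\text{first factor}\le&\text{second factor}\le&\text{right side}\le&\text{left side}\ge\\\hline
{[0.72,\,0.85]}&0.177&0.61&1.153&0.815&0.94&0.96\\
{[0.85,\,1.5]}&0.218&0.73&1.244&0.677&0.85&0.91
\end{array}
\]
For $\sigma\ge1.5$, we have $w/\sigma\le4\alpha/(\sigma\beta)\le0.58$. So the right side of \eqref{eq:final} is at most $0.82/\sigma$, while the left side is at least $1/(1+0.442\,\sigma)\ge0.9/\sigma$. Each case is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
Taking $\rho$ concentrated at $0$ in \eqref{eq:psisup} shows that $\Psi\ge\gamma$. Lemma~\ref{lem:large} gives equality for $s\ge0.85$. For $s\le0.85$, Lemma~\ref{lem:abs}, \eqref{eq:tilt} and \eqref{eq:F} give
\[
-\log(1-\cT(\rho))\le0.442\,s+0.125\,s^2\le0.462\,s+0.107\,s^2\le F(1.16s),
\]
so $\Psi(s)\le\gamma(1.16s)$. Finally, take the single pair $\nu=1/2$, $u=s\sqrt2$, and compare the two probabilities of the value $0$. For $0<s\le0.19$,
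\[
\Psi(s)\ge e^{-1/2}\big(1-e^{-s/\sqrt2}\big)\ge\frac s{\sqrt{2e}}\Big(1-\frac s{2\sqrt2}\Big)>\frac s{\sqrt{2\pi}}\ge\gamma(s).\qedhere
\]
\end{proof}

\subsection{Upper Bound when the Limit Is Mostly Gaussian}

\begin{lemma}\label{lem:mostly}
For every $s>0$, if $|\rho|\le s^2$ and $\rho(\{0\})\ge0.7s^2$, then $\cT(\rho)\le\gamma(s)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:large} we may assume that $s\le1$, so $a\le1/2$. Since $\sigma\le s$, we have $\Pr[V>0]\le0.3$.

We first check that $vc'(v)\le4c(v)$ for $v\ge0$. The function $4c-vc'$ and its derivative vanish at $0$. Its second derivative is $4\sin\frac v2\,(\sin\frac v2-\frac v2\cos\frac v2)$, which is nonnegative on $[0,2\pi]$. For $v\ge2\pi$ the function is at least $v^2-v-8>0$.

It follows that $c(v)/v^4$ is nonincreasing, and so is $D(x)/x^4$. Together with \eqref{eq:sin}, the same inequality gives $c'(v)^2\le\frac23v^2c(v)$. By Cauchy--Schwarz on the event $\{V>0\}$, we obtain $I^2\le0.2\,x^2D$. Also $D\le0.15\,x^2$, because $c(v)\le v^2/2$. Therefore
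\[
\operatorname{Re}\phi-\phi_0\ge\phi_0\,\big(D-\tfrac12e^DI^2\big)\ge\phi_0\,D\,\chi,\qquad\text{where }\chi(x)=1-0.1\,x^2e^{0.15x^2}.
\]
The function $\chi$ changes sign once on $(0,\infty)$, from positive to negative, at a point $x_*$. By monotonicity of $D(x)/x^4$, we have $D(x)\chi(x)\ge D(x_*)x_*^{-4}\,x^4\chi(x)$ for all $x>0$. Moreover, by Cauchy--Schwarz,
\[
\E\frac{Z^4\chi(Z)}{Z^2+a^2}\ge\frac{(\E Z^2)^2}{\E Z^2+a^2}-0.1\,\E\big[Z^4e^{0.15Z^2}\big]\ge0.8-0.3\cdot0.7^{-5/2}>0 .
\]
So \eqref{eq:fourier} gives $m_\rho\ge m(\sigma)\ge m(s)$. By \eqref{eq:tilt}, $1-\cT(\rho)\ge e^{-s^2/8}m(s)=1-\gamma(s)$.
\end{proof}

\end{document}
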